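# Hashing Commute Times in Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the truncated commute time $c^T$ admits a locality-sensitive hash when the graph is directed, and show that it does. For every strongly connected weighted directed graph and every horizon $T\ge2$, some random hash separates any two nodes with probability within a universal constant factor of $c^T/T$. This follows from a structural theorem. The commute times of any finite irreducible Markov chain, reversible or not and truncated or not, embed into random dominating trees, and hence into $\ell_1$, with constant distortion. For untruncated directed commute times, general-purpose embeddings lose $O(\log n)$ and $O(\sqrt{\log n})$ respectively. Our constant-factor results are existence theorems. We also give an explicit hash that takes at most $nT$ random walk steps in expectation and loses a factor $O(\log T)$.

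## 1. Introduction

Recommendation, link prediction and keyword search all require finding the nodes of a graph that are close to a given node. Sarkar, Moore and Prakash (2008) measure closeness by truncated commute time, on graphs whose links have different weights in the two directions. They search a neighborhood of each query. There are two standard ways to index such a measure in advance.

**Euclidean embedding:** Commute time is a squared Euclidean distance, even for directed graphs (Doyle & Steiner, 2011). This gives short sketches (Spielman & Srivastava, 2008; Cohen et al., 2016).

**Hashing:** Each node gets a random label, and the probability that two labels differ should be proportional to the distance. This is possible only for distances that embed in $\ell_1$ (Charikar, 2002). Undirected commute time does, because Kirchhoff's two-forest formula writes it as a sum of cuts. We know of no such formula for directed graphs. Being squared Euclidean is not enough, since such metrics can need distortion $\Omega(\sqrt{\log n})$ in $\ell_1$ (Naor & Young, 2018).

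Directed commute times also behave differently from undirected ones. A directed $n$-cycle has all commute times equal to $n$, while the undirected cycle has commute times of every order from $n$ to $n^2$. In an undirected graph, a node lying exactly between two others must separate them. But the graph with arcs $o\to b$, $x\to b$, $b\to b'$, $b'\to o$, $b'\to x$ has commute time 12 between $o$ and $x$, and both $b$ and $b'$ are at commute time 6 from each.

So can directed commute time be hashed, with a loss independent of the graph and the horizon? For strongly connected graphs we make three contributions. 1) We give an explicit hash that loses $O(\log T)$ and collides with probability within a factor 2 of a round-trip probability. 2) We prove that truncated and untruncated commute times embed into random trees with constant distortion. 3) We combine the two to show that a hash exists whose collision and separation probabilities are both correct up to constants.

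Section 2 gives background and section 3 states the results. Section 4 proves the tree embedding from locality properties of commute time. Section 5 discusses related work, and the remaining proofs are in the appendix.

## 2. Background

The graph is weighted, directed and strongly connected, with node set $V$ of size $n$. Its transition matrix is $P$ and its stationary distribution is $\pi$. We write $A\asymp B$ if $A/B$ lies between two positive universal constants.

**Hitting and commute times:** Let $\tau_y$ be the first time the walk is at $y$. Put $h(x,y)=E_x\tau_y$ and $d(x,y)=h(x,y)+h(y,x)$. Distances and diameters refer to the metric $d$ unless we say otherwise.

**Random trees:** A tree $\mathcal T$ with edge lengths *dominates* $d$ on $X\subseteq V$ if its vertices include $X$ and $d_{\mathcal T}\ge d$ on $X$.

### 2.1. Truncated Hitting Time

For an integer $T\ge2$, put $h^T(x,y)=E_x\min(\tau_y,T)$ and $c^T(x,y)=h^T(x,y)+h^T(y,x)$. Kill the walk before each step with probability $1/T$, and let $F(x,y)$ be the probability that it reaches $y$ from $x$. The *round-trip probability* is $\rho(x,y)=F(x,y)F(y,x)$. Since $T(1-(1-1/T)^\tau)$ lies between $\frac12\min(\tau,T)$ and $\min(\tau,T)$,

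$$T(1-\rho)\le c^T\le4T(1-\rho).\tag{1}$$

### 2.2. Green's Functions

Run the walk $(X_t)$ in continuous time at rate 1. The *occupation* of $y$ is the expected time spent there, divided by $\pi_y$. By Dynkin's formula, the occupation of $y$ before a stopping time $\zeta$ of finite mean is

$$E_x\zeta+E_xh(X_\zeta,y)-h(x,y)\tag{2}$$

(see Aldous & Fill, 2001, chapter 2). For $\zeta=\tau_p$ this is

$$g_p(x,y)=h(x,p)+h(p,y)-h(x,y)\ge0 .$$

Hence $g_p(x,x)=d(p,x)$ and $g_p(x,y)+g_p(y,x)=d(x,p)+d(p,y)-d(x,y)$. The strong Markov property gives

$$g_p(x,z)\ge\Pr\nolimits_x(\tau_y<\tau_p)\,g_p(y,z),\quad\text{with equality if }z=y.\tag{3}$$

Time reversal transposes $g_p$ and preserves $d$.

Now kill the walk at rate $k_x/\pi_x$ at node $x$, where $k\ge0$ is nonzero. The matrix of occupations is $G=(\mathrm{diag}(\pi)(I-P)+\mathrm{diag}(k))^{-1}$, and time reversal transposes it. Put $\phi(x)=G(x,x)$, define $F$ and $\rho$ for this killing as before, and let $Z$ be the node where the walk dies. The choice $k=\pi/(T-1)$ gives the $F$ and $\rho$ of section 2.1.

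**Lemma 2.1** *For every killing and all nodes $x,y,z$:*

*(a) With $t=d(x,y)/\phi(x)$, we have $t/(1+t)\le1-\rho(x,y)\le t$.*

*(b) $\phi$ is 1-Lipschitz. If $d(x,y)\le\phi(y)/2$, then $G(x,z)\ge G(y,z)/2$ and $G(z,x)\ge G(z,y)/2$.*

*(c) $E_x\,g_x(Z,y)\le\phi(x)$.*

### 2.3. Heights

Fix a root $o$ and call $|x|=d(o,x)$ the *height* of $x$. Put $m(x,y)=g_y(x,o)$ and $\hat m(x,y)=g_y(o,x)$, so that time reversal exchanges $m$ and $\hat m$. Expanding the definitions gives

$$\begin{aligned}&m(x,y)+m(y,x)=d(x,y),\qquad \hat m(x,y)=m(y,x)+|y|-|x|,\\&m(x,y)+m(y,z)-m(x,z)=g_y(x,z).\end{aligned}\tag{4}$$

A walk from $x$ reaches one of $y,z$ first. So (3) gives

$$\min\{m(y,z),m(z,y)\}\le m(x,y)+m(x,z).\tag{5}$$

The *excess* $e(x,y)=m(x,y)+\hat m(x,y)=d(x,y)+|y|-|x|$ is the cost of a detour through $y$ on the way from $x$ to $o$. It satisfies the triangle inequality, and $0\le e\le2d$.

**Lemma 2.2**

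*(a) If $|y|-|z|>e(x,y)+e(x,z)$, then $e(y,z)\le e(x,y)+e(x,z)$.*

*(b) If $d(x,y)\le d(y,b)/2$, then $e(y,b)\le2e(x,b)$.*

*(c) Suppose $|b|,|b'|,\beta\le s$, and $e(x,b)$, $d(b,b')$, $e(y,b')$ are all at least $2\beta>0$. Then*
$$d(x,b)+d(b,b')+d(b',y)-d(x,y)\ge\beta^2/(2s).$$

Part (c) says that a nearly shortest path must either start by heading toward the root or end by heading away from it.

## 3. Hashing Algorithm

### 3.1. Sampling Scheme

Order the nodes arbitrarily as $v_1,\dots,v_n$.

1. For each $k$, run an independent walk from $v_k$. Kill it before each step with probability $1/T$, and also when it enters $\{v_1,\dots,v_{k-1}\}$.
2. Let $S_k$ be the set of nodes it visits up to and including its last visit to $v_k$.
3. Give $x$ the label $f(x)=\min\{k:x\in S_k\}$.

This takes at most $nT$ steps in expectation.

**Theorem 3.1** *For $x\ne y$ and $\rho=\rho(x,y)$,*
$$\frac\rho2\le\Pr(f(x)=f(y))\le2\rho,\qquad\frac23(1-\rho)\le\Pr(f(x)\ne f(y))\le\frac{1-\rho}{\rho}\ln\frac1{1-\rho}.$$

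Since $1-\rho\ge1/T$, the separation probability is within a factor $O(\log T)$ of $c^T/T$. Since $\sum_yF(x,y)\le T$, the bucket of every query node has expected size at most $2T$.

### 3.2. Removing the Logarithm

**Theorem 3.2** *There is a universal constant $C$ such that the following hold in every strongly connected weighted directed graph.*

*(a) Every $X\subseteq V$ has a random tree $\mathcal T$ that dominates $d$ on $X$, has diameter at most $10\,\mathrm{diam}\,X$, and satisfies $E\,d_{\mathcal T}(x,y)\le C\,d(x,y)$ for all $x,y\in X$.*

*(b) For every $T\ge2$ there is a random tree $\mathcal T$ that dominates $c^T$ on $V$ and satisfies $E\,d_{\mathcal T}(x,y)\le C\,c^T(x,y)$ for all $x,y$.*

Averages of tree metrics embed isometrically in $\ell_1$. So $d$ and $c^T$ embed in $\ell_1$ with distortion at most $C$.

**Theorem 3.3** *For every such graph and every $T\ge2$, there is a random labeling $f^*$ such that for all $x\neq y$,*
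$$\Pr(f^*(x)\ne f^*(y))\asymp c^T(x,y)/T,\qquad\Pr(f^*(x)=f^*(y))\asymp\rho(x,y).$$

## 4. Locality Properties of Commute Time

We prove Theorem 3.2(a) in three steps. First we partition the nodes at any one scale with constant loss. Doing this at every scale would still lose a logarithm, so next we build a tree directly wherever nearly shortest paths descend toward the root. Finally we show that paths through the remaining regions are longer than necessary, and that this slack pays for recursing on those regions.

### 4.1. Partitions

**Lemma 4.1** *For every $r>0$ there is a finite measure $\nu_r$ on the nonempty sets of diameter at most $146r$ such that, for every node $x$,*
$$\nu_r\{A:x\in A\}\ge1,\qquad\nu_r\{A:d(x,A)\le r\}\le480 .$$

*Proof.* Fix a root and a slab $W=\{x:jr\le|x|<(j+1)r\}$. Use the killing $k=q\mathbf 1_W$, where $q>0$. For $x\in W$, the law of $Z$ is $\mu_x(z)=qG(x,z)$ on $W$. As $q$ increases, $\phi(x)$ decreases from $\infty$ to $0$ at rate
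$$\omega_x=\sum_{z\in W}G(x,z)G(z,x).$$

*Claim: if $x\in W$ and $\phi(x)\le5r$, then $\mu_x\{z:d(x,z)\le73r\}\ge1/4$.*

By Lemma 2.1(c), $E_xm(Z,x)\le5r$. So $Y=\{z\in W:m(z,x)\le10r\}$ has mass at least $1/2$. By (4), $\hat m(x,z)\le11r$ on $Y$.

Write $z'\to z$ if $m(z',z)\le23r$. By (5) for $\hat m$, and then (4), any two nodes of $Y$ are related in at least one direction. Let $B$ be the set of $z\in Y$ with $\mu_x\{z':z'\to z\}<1/8$. Counting pairs in $B$ gives $\mu_x(B)^2\le\mu_x(B)/4$, so $Y\setminus B$ has mass at least $1/4$.

Take $z\in Y\setminus B$. Whenever $z'\to z$, (4) gives $g_x(z',z)\ge m(x,z)-23r$. Lemma 2.1(c) then gives $(m(x,z)-23r)/8\le5r$. Hence $d(x,z)=m(x,z)+m(z,x)\le73r$, which proves the claim.

For $y,z\in W$, put $\psi_{q,z}(y)=\omega_y\mu_y(z)$ if $4r\le\phi(y)\le5r$ and $d(y,z)\le73r$, and put $\psi_{q,z}(y)=0$ otherwise. Weight the nonempty sets $\{y\in W:\psi_{q,z}(y)>\theta\}$ by $(4/r)\,dq\,d\theta$ over $q,\theta>0$, and sum over $z$. By the claim, the sets containing a given $x\in W$ have weight at least 1.

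If $x,y\in W$ and $d(x,y)\le2r$, Lemma 2.1(b) gives
$$\psi_{q,z}(y)\le8\,\omega_x\mu_x(z)\,\mathbf 1[2r\le\phi(x)\le7r].$$
So the sets within distance $2r$ of $x$ have weight at most $(4/r)\cdot8\cdot5r=160$. Now sum over slabs. A ball of radius $r$ meets at most three slabs, and its part in each lies within $2r$ of a node of that slab. ∎

Let $X\subseteq V$, let $\sigma:X\to(0,\infty)$ be 1-Lipschitz, and let $0<\kappa\le1$. Call a partition of $X$ *admissible* if every piece $Q$ has $\mathrm{diam}\,Q\le\kappa\min_Q\sigma$. A pair is *cut* if its nodes lie in different pieces.

**Lemma 4.2** *There is a universal $C_0\geq1$ with the following property. If $\ell$ is a pseudometric on $X$ with $\ell(x,y)\ge d(x,y)-10^{-3}\kappa\sigma(x)$ for all $x,y$, then some random admissible partition satisfies*
$$(\sigma(x)+\sigma(y))\Pr(x,y\text{ cut})\le C_0\,\ell(x,y)/\kappa .$$

*Proof.* For each power of two $r$, let $X_r=\{x\in X:150r\le\kappa\sigma(x)<300r\}$. Weight the sets
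$$\{y\in X:\ell(A\cap X_r,y)\le\theta\}$$
by drawing $A$ from $\nu_r$ and $\theta$ uniformly from $[0,r/2]$. Every point $y$ of such a set is within distance $r$ of $A\cap X_r$. So the set has diameter at most $148r$, and $149r\le\kappa\sigma(y)\le301r$ on it.

The sets containing $x$ have total weight at least 1, and they come from at most two values of $r$. By Lemma 4.1 and the choice of $\theta$, those containing $x$ but not $y$ have weight $O(\ell(x,y)/(\kappa\sigma(x)))$.

Draw sets independently in proportion to weight, and assign each node to the first set that contains it. The partition is admissible, and
$$\Pr(x,y\text{ cut})=O\!\left(\frac{\ell(x,y)}\kappa\Big(\frac1{\sigma(x)}+\frac1{\sigma(y)}\Big)\right).$$
This suffices when $\sigma(x)$ and $\sigma(y)$ are within a factor 2. If $\sigma(x)\ge2\sigma(y)$, then $\ell(x,y)\ge\sigma(x)/4$ and the bound is trivial. ∎

### 4.2. Steep Nodes

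Put $M=200$. We choose a small universal $\eta>0$, and then a universal $\delta>0$ that is small compared with $\eta$. Within the next proof, $O(\cdot)$ hides constants independent of both.

A node $x$ is *steep at scale $u$* if it has a *witness* $b\in V$ with
$$e(x,b)\le\delta u,\qquad\big||x|-u-|b|\big|\le\delta u .$$
A witness satisfies $d(x,b)\le(1+2\delta)u$, so no node is steep at very small scales.

**Lemma 4.3** *Let $X$ have diameter $s$ and contain the root. Let $U\le s$ and $\sigma_0:X\to(0,U]$, and suppose each $x\in X$ is steep at every scale in $[2\sigma_0(x),U]$. Then some random tree $\mathcal S$ of diameter at most $8s$ dominates $d$ on $X$ and satisfies*
$$E\,d_{\mathcal S}(x,y)=O(s/U)\,\big(d(x,y)+\sigma_0(x)+\sigma_0(y)\big).$$

*Proof.* We sweep a level $t$ downward. The *depth* of $x\in X$ at level $t$ is $|x|-t$. Call $x$ *active* if its depth lies in $[2\sigma_0(x),U/2]$. In that case fix a witness $b_t(x)$ at the scale equal to its depth.

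**Witnesses are nearly unique.** Let $x$ be active with depth $u$, and let $\delta u\le\alpha\le u/7$. Then

$$e(x,v)\le\alpha\ \text{ and }\ |v|\ge t-\alpha\quad\Longrightarrow\quad e(v,b_t(x))\le26\alpha .\tag{6}$$

If also $|v|\le t+\alpha$, it follows that $d(v,b_t(x))\le28\alpha$.

To prove (6), take a witness $b'$ of $x$ at scale $u+7\alpha$. It has $e(x,b')\le2\alpha$ and height in $[t-9\alpha,t-5\alpha]$. By Lemma 2.2(a), both $e(v,b')$ and $e(b_t(x),b')$ are at most $3\alpha$. Thus $e(b',b_t(x))\le23\alpha$, and (6) follows.

In particular, if $x$ is active at levels $t'\ge t$, then

$$e(b_{t'}(x),b_t(x))\le26\delta(|x|-t).\tag{7}$$

**The construction.** Each $x\in X$ releases a token at level $|x|$. A token always has a *guide* in $X$, initially $x$. While its guide $y$ is active, its *position* is $b_t(y)$.

A level has *scale* $u$ if it is an odd multiple of the power of two $u$. Two such levels differ by at least the smaller of their scales. For each level $t$ of scale $u$, draw an independent partition $\Pi_t$ of $V$ from Lemma 4.2, with $\sigma\equiv\eta u$, $\kappa=1$ and $\ell=d$.

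A token *stops* at $t$ if its guide is active and has depth in $[u/M,4u]$. It then takes as its guide the lowest active node $y$ for which $b_t(y)$ lies in the same piece as its position. Ties are broken by a fixed order. Only finitely many levels matter, and guides never get higher.

Tokens that share a guide stay together. At level $-s$ we merge all remaining tokens. Let $\mathcal S$ be the tree of merges, with each edge length equal to twice the drop in level. Its diameter is at most $8s$.

**Tokens descend almost straight.** Suppose a token has guide $a$, and later has an active guide $y$ at level $t$. We claim

$$e(a,b_t(y))=O(\eta)(|a|-t).\tag{8}$$

Let $t_1>t_2>\cdots$ be the stops in between, with scales $u_i$. Let $D_i$ be the depth of the guide on arrival at $t_i$. Then $D_1=|a|-t_1$. For $i\ge2$ we have $D_i\le4u_i$ and $D_i\le4u_{i-1}+(t_{i-1}-t_i)$. Since $t_{i-1}-t_i\ge\min(u_{i-1},u_i)$, this gives $D_i\le5(t_{i-1}-t_i)$. Hence $\sum_iD_i\le5(|a|-t)$.

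The change of position at $t_i$ has excess at most $2\eta MD_i$, and (7) bounds the excess between stops. The triangle inequality now gives (8).

If the tokens of $x$ and $x'$ first share a guide $y$ at level $t$, then $y$ is active at $t$. By (8), $d(x,b_t(y))\le2(|x|-t)$, and likewise for $x'$. Pairs merged only at level $-s$ have $d_{\mathcal S}\ge s$. So $\mathcal S$ dominates $d$.

**Nearby tokens merge quickly.** Say that two tokens are in *state* $(t_0,D)$ if, by level $t_0$, they have had guides $a_1,a_2$ with
$$d(a_1,a_2)\le D,\qquad2\sigma_0(a_i)\le|a_i|-t_0\le D .$$
The tokens of $x$ and $y$ are in such a state with $D_0=d(x,y)+2\sigma_0(x)+2\sigma_0(y)$, at the level $\min(|x|-2\sigma_0(x),\,|y|-2\sigma_0(y))$.

Suppose $D\le U/160$. Choose a power of two $u\in[10D,20D)$ and a level $t$ of scale $u$ with $u\le t_0-t<3u$. Between $t_0$ and $t$, both guides are active and have depth at most $4u$.

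Let $p_1,p_2$ be the positions at any level $t'\in[t,t+u/2]$. By (8), $e(a_i,p_i)=O(\eta u)$. Since $d(a_1,p_2)\ge u/2-4\delta u\ge2d(a_1,a_2)$, Lemma 2.2(b) gives $e(a_1,p_2)=O(\eta u)$. Applying (6) to $a_1$ gives

$$d(p_1,p_2)=O(\eta u).\tag{9}$$

Now take $t'=t+u/(5M)$. Let $z_1,z_2$ be the guides just after level $t'$, and put $p_i=b_{t'}(z_i)$ and $q_i=b_t(z_i)$. By (7), $e(p_i,q_i)=O(\delta u)$. For small $\eta$, (9) gives
$$d(p_1,q_2)\ge u/(5M)-8\delta u\ge2d(p_1,p_2).$$
So Lemma 2.2(b) gives $e(p_1,q_2)=O(\delta u)$, and hence $e(z_1,q_2)=O(\delta u)$. Applying (6) to $z_1$ gives $d(q_1,q_2)=O(\delta u)$.

Conditionally on all higher levels, $\Pi_t$ therefore separates $q_1$ and $q_2$ with probability $O(\delta/\eta)$. We choose $\delta$ to make this at most $1/720$.

A level strictly between $t$ and $t'$ has scale less than $u/(5M)$. So if $z_i$ has depth at least $u/M$ at $t$, its token makes no stop in between, and it stops at $t$.

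Suppose $q_1,q_2$ lie in one piece, and let $z$ be the lowest active node whose witness is in that piece. If $z$ has depth at least $u/M$, both tokens adopt $z$ and merge. Otherwise both leave level $t$ with guides of depth less than $u/M$. By (9) these guides are within distance $3u/M\le D/2$, so the tokens are in state $(t,D/2)$. Even if $q_1,q_2$ are separated, the guides are within $9u$, and the tokens are in state $(t,180D)$.

Repeat these rounds, setting $D=0$ after a merge and halting if $D>U/160$. Each round multiplies the expected value of $D$ by at most $\frac12+\frac{180}{720}=\frac34$. So the successive values of $D$ have expected sum at most $4D_0$.

A round descends by at most $60D$. On halting, $d_{\mathcal S}(x,y)\le8s\le1280(s/U)D$. In either case $d_{\mathcal S}(x,y)$ is $O(s/U)$ times the sum of the values of $D$. ∎

### 4.3. The Recursion

For weights $w\ge0$ on pairs, write $\langle w,\ell\rangle=\sum w_{xy}\ell(x,y)$. The induction carries a second metric $\ell$, which records how far distances can be shrunk while losing little additively.

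**Lemma 4.4** *There are universal constants $\epsilon,C_*>0$ with the following property. For every $X\subseteq V$ of diameter $s$ and all weights $w\geq 0$ on its pairs, there are a dominating tree $\mathcal T$ of diameter at most $10s$ and a pseudometric $\ell\ge d-\epsilon s$ on $X$ such that*
$$\langle w,d_{\mathcal T}\rangle+C_*\langle w,\ell\rangle\le2C_*\langle w,d\rangle .$$

*Proof.* We induct on the size of $X$. Singletons are trivial. Put $\kappa=\delta/6$, $\gamma=2C_0\epsilon$ and $U=\epsilon^2s$, where $\epsilon\le10^{-3}$ is small in terms of $\kappa$ and $C_0$. Choose a root in $X$.

For each $x\in X$, let $\sigma_0(x)\le U$ be a scale at which $x$ is not steep, chosen larger than half the supremum of such scales. Then Lemma 4.3 applies. The function
$$\sigma(x)=\min_{v\in X}\big(\sigma_0(v)+d(v,x)\big)$$
is 1-Lipschitz, and $\sigma\le\sigma_0\le U$.

Choose an admissible partition minimizing
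$$\Gamma=\sum_{\text{cut pairs}}w_{xy}(\sigma(x)+\sigma(y)).$$
Its pieces are proper subsets of $X$. For each piece $Q$, induction provides $\mathcal T_Q$ and $\ell_Q$. Define step lengths
$$L(x,y)=\begin{cases}\ell_Q(x,y)&x,y\in Q,\\2d(x,y)+\epsilon\kappa(\sigma(x)+\sigma(y))&x,y\text{ cut}.\end{cases}$$
A *path* is any sequence in $X$, and its *length* is the sum of $L$ over its steps. Let $\ell^0$ be the shortest-path pseudometric.

A run inside one piece that starts at $a$ falls short of the distance between its ends by at most $\epsilon\kappa\sigma(a)$. The step entering the piece repays this. So if the cut steps of a path from $x$ to $y$ have total $d$-length $J$, then

$$\text{length}\ge d(x,y)+J-\epsilon\kappa\sigma(x).\tag{10}$$

**No path descends at full speed.** We claim that every path from $x$ to $y$ has

$$\text{length}\ge(1+\kappa)(|x|-|y|-U).\tag{11}$$

Assume $|x|-|y|>U$, and put $u=\sigma_0(x)$. Let $b$ be the first node of the path with $\Delta=|x|-|b|\ge u$. By induction on the number of steps, it suffices to show that the part up to $b$ has length at least $(1+\kappa)\Delta$.

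Suppose not. Then (10), applied to this part, gives $e(x,b)+J\le2\kappa\Delta$. If the last step is cut, its $d$-length is at most $J$. Otherwise it is at most $\kappa\sigma(b)\le\kappa(u+d(x,b))\le3\kappa\Delta$. So $\Delta-u\le3\kappa\Delta$, and $\Delta\le2u$. Both $e(x,b)$ and $\Delta-u$ are then at most $\delta u$. Thus $b$ witnesses that $x$ is steep at scale $\sigma_0(x)$, a contradiction.

**The metric can be shrunk.** We claim that $\ell=(1-\gamma)\ell^0$ satisfies $\ell\ge d-\epsilon s$.

Otherwise some path from $x$ to $y$ has length $R$ with $(1-\gamma)R<D-\epsilon s$, where $D=d(x,y)$. Then $R<(1+2\gamma)D$ and $U\le\gamma D$. Since $R\ge D-U$ by (10), we also get $\gamma D\ge\epsilon s/2$, that is, $D\ge s/(4C_0)$. By (10) again, every step has $d$-length at most $3\gamma D$.

Let $b$ and $b'$ be the first nodes of the path at distance at least $D/3$ and $2D/3$ from $x$. The distances $d(x,b)$, $d(b,b')$ and $d(b',y)$ are each at least $D/4$. Applying (10) to the three subpaths gives

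$$d(x,b)+d(b,b')+d(b',y)-D\le5\gamma D.\tag{12}$$

It also shows that each subpath is longer than the distance between its ends by at most $4\gamma D$. So (11) gives
$$e(x,b)\ge\frac\kappa{1+\kappa}\,d(x,b)-5\gamma D\ge\frac{\kappa D}{10}.$$
The reversed path gives $e(y,b')\ge\kappa D/10$ in the same way. Lemma 2.2(c) with $\beta=\kappa D/20$, together with (12), now yields
$$\gamma\ge\frac{\kappa^2D}{4000s}\ge\frac{\kappa^2}{16000C_0}.$$
This is false for small $\epsilon$, which proves the claim.

**The shrinking leaves a surplus.** Put
$$\Lambda_0=\sum_Q\langle w,\ell_Q\rangle+2\sum_{\text{cut pairs}}w_{xy}d(x,y),\qquad\Lambda=\langle w,L\rangle=\Lambda_0+\epsilon\kappa\Gamma .$$
By (10), Lemma 4.2 applies to $\ell^0$. Our partition is no worse than the random one it provides, so $\kappa\Gamma\le C_0\langle w,\ell^0\rangle\le C_0\Lambda$. Therefore

$$\langle w,\ell\rangle\le(1-2C_0\epsilon)\Lambda\le\Lambda_0-C_0\epsilon\Lambda.\tag{13}$$

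**The surplus pays for the tree.** In each piece pick a node $x_Q$, and a node $v_Q$ attaining the minimum in $\sigma(x_Q)$. Take $\mathcal S$ from Lemma 4.3. Attach a separate copy of each $\mathcal T_Q$ to $\mathcal S$ by an edge of length $d(x_Q,v_Q)$, running from $x_Q$ in $\mathcal T_Q$ to $v_Q$ in $\mathcal S$. Each node of $X$ is represented by its copy in its own $\mathcal T_Q$.

The resulting tree $\mathcal T$ dominates $d$ by the triangle inequality. Its diameter is at most $8s+22U\le10s$.

For $x\in Q$ we have $d_{\mathcal T_Q}(x,x_Q)\le10\sigma(x)$ and $\sigma_0(v_Q)+d(v_Q,x_Q)\le2\sigma(x)$. So every cut pair has
$$E\,d_{\mathcal T}(x,y)=O(\epsilon^{-2})\big(d(x,y)+\sigma(x)+\sigma(y)\big)\le C_1L(x,y),$$
where $C_1$ depends only on $\epsilon$ and $\kappa$. Some outcome of $\mathcal S$ therefore gives
$$\langle w,d_{\mathcal T}\rangle\le\sum_Q\langle w,d_{\mathcal T_Q}\rangle+C_1\Lambda .$$
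Set $C_*=C_1/(C_0\epsilon)$. By (13) and the induction hypothesis,
$$\langle w,d_{\mathcal T}\rangle+C_*\langle w,\ell\rangle\le\sum_Q\langle w,d_{\mathcal T_Q}\rangle+C_*\Lambda_0\le2C_*\langle w,d\rangle.\qquad∎$$

To finish Theorem 3.2(a), consider the distance vectors of all dominating trees of diameter at most $10s$. Their closed convex hull is compact. It meets $\{v:v\le2C_*d\}$, because otherwise a separating hyperplane would give weights $w\ge0$ contradicting Lemma 4.4. So some finite mixture of these trees has $E\,d_{\mathcal T}\le3C_*d$.

## 5. Related Work

Every $n$-point metric embeds into random dominating trees with distortion $O(\log n)$, and this is tight (Fakcharoenphol et al., 2004). The duality in our last step goes back to Alon et al. (1995). Since directed commute time is a squared Euclidean metric, the results of Chang et al. (2025) embed it in $\ell_1$ with distortion $O(\sqrt{\log n})$. These are the best published bounds we know for directed commute times, and Theorem 3.2 replaces both by a constant.

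Alev et al. (2018) showed that undirected graphs can be clustered by effective resistance without a logarithmic loss. Their guarantee is an average over edges, and it holds for the induced subgraphs. Ours holds for each pair, in the metric of the whole graph.

Several of our tools are standard. Cutting into slabs comes from Klein et al. (1993), assigning nodes to the first random set from Kleinberg and Tardos (2002), and partitioning at a varying scale from Lee and Naor (2005). Lemma 4.3 is similar in spirit to the embeddings of hyperbolic spaces by Krauthgamer and Lee (2006) and Gartland (2024).

The sets $S_k$ in section 3.1 are traces of random walk loops, as in Wilson's algorithm (Wilson, 1996) and the loop soup (Le Jan, 2011). Their determinant formulas are classical. Taking the first set that contains a node follows min-hashing (Broder, 1997).

## 6. Conclusion

In every strongly connected directed graph and at every horizon, commute time is within a constant factor of an average of dominating trees, and it can be hashed with constant loss. Our constants are very large, and we prove no running time for Theorems 3.2 and 3.3. We leave open whether a constant-loss hash can be sampled as quickly as the hash of Theorem 3.1, and whether directed commute time embeds in $\ell_1$ isometrically.

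## Appendix

**Proof of Lemma 2.1:** (a) Assume $x\ne y$. Start at $x$, and let $H$ be the occupation of $x$ before the walk dies or reaches $y$. Then $\phi(x)=H+\rho\,\phi(x)$, and $H\le g_y(x,x)=d(x,y)$. If the walk dies first and is allowed to continue, its further occupation of $x$ before $\tau_y$ is at most $d(x,y)$. So $H\ge F(x,y)d(x,y)\ge\rho\,d(x,y)$. Hence $\rho t\le1-\rho\le t$.

(b) We have $G(x,z)\ge F(x,y)G(y,z)$, and $F(x,y)\ge1-d(x,y)/\phi(y)$ by (a). Time reversal gives the transposed bound. Taking $z=y$ gives $G(x,y)\ge\phi(y)-d(x,y)$. Also $G(x,y)\le\phi(x)$ by time reversal, so $\phi$ is 1-Lipschitz.

(c) Apply (2) at the death time, for the targets $x$ and $y$. Subtracting gives $E_xg_x(Z,y)=G(x,x)-G(x,y)$. ∎

**Proof of Lemma 2.2:** (a) By (4), $m(z,y)\ge|y|-|z|$. So the minimum in (5) is $m(y,z)$. Add the same bound for $\hat m$.

(b) Assume $y\ne b$. Since $g_b(y,y)-g_b(x,y)\le d(x,y)$, (3) gives $\Pr_x(\tau_y<\tau_b)\ge1/2$. Hence $m(x,b)\ge m(y,b)/2$. Add the same bound for $\hat m$.

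(c) Call the left side $\Delta$. By (3), for all nodes $a,a',p$,
$$m(a,p)\,\hat m(a',p)\le|p|\,g_p(a,a')\le|p|\big(d(a,p)+d(p,a')-d(a,a')\big).$$
The bracket is at most $\Delta$ for the triples $(x,b,b')$, $(y,b',b)$ and $(x,b,y)$. Reversing time if necessary, assume $m(x,b)\ge\beta$.

If $\hat m(b',b)\ge\beta$, the first triple gives $\beta^2\le s\Delta$. Otherwise $\hat m(b,b')\ge\beta$. If then $m(y,b')\ge\beta$, the second triple gives $\beta^2\le s\Delta$. In the remaining case $\hat m(y,b')\ge\beta$, so (4) gives $\hat m(y,b)\ge\beta-\Delta$. The third triple then gives $\beta(\beta-\Delta)\le s\Delta$. In every case $\Delta\ge\beta^2/(2s)$. ∎

**Proof of Theorem 3.1:** Let $x=v_K$ precede $y$. For $k<K$, let $\rho_k$ be their round-trip probability when the walk is also killed on $v_1,\dots,v_k$. Put $\rho_K=0$, $\varepsilon_k=1-\rho_k$ and $r_k=\varepsilon_{k-1}/\varepsilon_k$.

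We claim that for $1\le k\le K$ there are $a_k,b_k\in[0,1]$ such that $S_k$ misses $x$, misses $y$, and misses both with probabilities $r_ka_k$, $r_kb_k$ and $r_ka_kb_k$, and
$$\rho_k\le a_kb_k\rho_{k-1},\qquad a_k+b_k\ge1,\qquad(1-r_ka_k)(1-r_kb_k)\le1-r_k .\tag{14}$$

For $k=K$, take $a_k=0$ and $b_k=1$. For $k<K$, put $v=v_k$. Let $D(S)$ be the determinant of $I-(1-1/T)P$ with $S$ and $v_1,\dots,v_{k-1}$ deleted, and write unions by juxtaposition. By Cramer's rule, the walk from $z$ that is also killed on $S$ visits $z$ an expected $D(Sz)/D(S)$ times.

Splitting at the last visit to $v$ shows that $S_k$ misses $S\subseteq\{x,y\}$ with probability $D(Sv)D(\emptyset)/(D(S)D(v))$. Also
$$\varepsilon_{k-1}=\frac{D(xy)D(\emptyset)}{D(x)D(y)},\qquad\varepsilon_k=\frac{D(xyv)D(v)}{D(xv)D(yv)}.$$
So the three probabilities have the stated form, with
$$a_k=\frac{D(xyv)/D(yv)}{D(xy)/D(y)}$$
and $b_k$ defined symmetrically.

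Thus $a_k$ is the factor by which deleting $v$ reduces the expected number of visits to $x$ before reaching $y$. The probability of reaching $y$ from $x$ is this number times the probability of reaching $y$ without revisiting $x$. The latter can only decrease when $v$ is deleted. This proves the first inequality in (14).

Next consider the probabilities that the walk from $v$ first returns to $v$ having visited only $x$, only $y$, or both. Divide them by the probability of no return, and call the results $A$, $B$ and $H$. The three probabilities of missing are then
$$\frac1{1+A+H},\qquad\frac1{1+B+H},\qquad\frac1{1+A+B+H}.$$
Hence $2-a_k-b_k=(A+B)/(1+A+B+H)\le1$, and
$$1-r_k=\frac{(A+H)(B+H)+H}{(1+A+H)(1+B+H)}\ge(1-r_ka_k)(1-r_kb_k).$$
This proves the claim.

Put $p_k=\prod_{i\le k}a_ib_i$, which decreases from $p_0=1$ to $p_K=0$. The labels differ exactly when the first $S_k$ that meets $\{x,y\}$ contains only one of them. So
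$$\Pr(f(x)\ne f(y))=(1-\rho)\sum_{k\le K}\frac{p_{k-1}(a_k+b_k-2a_kb_k)}{\varepsilon_k}.$$
When $a,b\le1\le a+b$, we have $\frac23(1-ab)\le a+b-2ab\le1-ab$. By (14), $1-\rho p_k\le\varepsilon_k\le1$. The sum therefore lies between $\frac23$ and
$$\int_0^1\frac{dp}{1-\rho p}=\frac1\rho\ln\frac1{1-\rho}.$$
This proves the separation bounds. It also gives a collision probability of at least $\sum_{j\ge1}\rho^j/(j(j+1))\ge\rho/2$.

Finally, $S_k$ contains both nodes with probability
$$(1-r_ka_k)(1-r_kb_k)+r_ka_kb_k(1-r_k)\le1-r_k^2 .$$
By independence, the collision probability is at most $1-\prod_kr_k^2=1-(1-\rho)^2\le2\rho$. ∎

**Proof of Theorem 3.2(b):** Use the killing $k=\pi/(T-1)$. Apply Lemma 4.2 on $V$ with $\sigma=\phi$, $\kappa=1/2$ and $\ell=d$. In each piece $Q$ take the tree of part (a) and divide its lengths by $\min_Q\phi$. Join these trees to a new vertex by edges of length 1.

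The resulting tree has diameter at most 12, and it dominates $1-\rho$ by Lemma 2.1(a). The expected distance between $x$ and $y$ is $O(\min\{1,d(x,y)/\phi(x)\})$, which is $O(1-\rho(x,y))$ by the same lemma. Multiply all lengths by $4T$ and use (1). ∎

**Proof of Theorem 3.3:** Take a partition as in the preceding proof, and let $\bar x$ be a representative of the piece containing $x$. By Lemma 2.1(a), $\rho(x,\bar x)\ge1/2$. Since $\rho(x,z)\ge\rho(x,y)\rho(y,z)$, the value $\rho(\bar x,\bar y)$ is within a factor 4 of $\rho(x,y)$.

Put $f_1(x)=f(\bar x)$, where $f$ is an independent copy of the hash of Theorem 3.1. Then $f_1$ collides with probability $\asymp\rho$. It separates a pair only if the partition cuts it, which has probability $O(1-\rho)$.

Independently, draw the tree of diameter at most 12 from the preceding proof. Delete each edge of length $t$ independently with probability $1-\exp(-t)$, and let $f_2(x)$ be the component of $x$. Then $f_2$ collides with probability at least $\exp(-12)$. It separates with probability $E[1-\exp(-d_{\mathcal T})]\asymp1-\rho$.

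By (1), the pair $f^*=(f_1,f_2)$ has both required properties. ∎

## References

Aldous, D., & Fill, J. A. (2001). *Reversible Markov chains and random walks on graphs.*

Alev, V. L., Anari, N., Lau, L. C., & Oveis Gharan, S. (2018). Graph clustering using effective resistance. *ITCS.*

Alon, N., Karp, R. M., Peleg, D., & West, D. (1995). A graph-theoretic game and its application to the k-server problem. *SIAM J. Comput.*

Broder, A. (1997). On the resemblance and containment of documents. *SEQUENCES.*

Chang, A., Naor, A., & Ren, K. (2025). Random zero sets with local growth guarantees. Preprint.

Charikar, M. (2002). Similarity estimation techniques from rounding algorithms. *STOC.*

Cohen, M. B., Kelner, J., Peebles, J., Peng, R., Sidford, A., & Vladu, A. (2016). Faster algorithms for computing the stationary distribution, simulating random walks, and more. *FOCS.*

Doyle, P. G., & Steiner, J. (2011). Commuting time geometry of ergodic Markov chains. arXiv:1107.2612.

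Fakcharoenphol, J., Rao, S., & Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *JCSS.*

Gartland, C. (2024). Hyperbolic metric spaces and stochastic embeddings. arXiv:2406.10986.

Klein, P., Plotkin, S., & Rao, S. (1993). Excluded minors, network decomposition, and multicommodity flow. *STOC.*

Kleinberg, J., & Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships. *JACM.*

Krauthgamer, R., & Lee, J. R. (2006). Algorithms on negatively curved spaces. *FOCS.*

Le Jan, Y. (2011). *Markov paths, loops and fields.* Springer.

Lee, J. R., & Naor, A. (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.*

Naor, A., & Young, R. (2018). Vertical perimeter versus horizontal perimeter. *Ann. of Math.*

Sarkar, P., Moore, A. W., & Prakash, A. (2008). Fast incremental proximity search in large graphs. *ICML.*

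Spielman, D., & Srivastava, N. (2008). Graph sparsification by effective resistances. *STOC.*

Wilson, D. B. (1996). Generating random spanning trees more quickly than the cover time. *STOC.*
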